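# The Capacity of Edge-Cloud Speculative Decoding under Arbitrary Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In edge-cloud speculative decoding, a device drafts text and a remote model verifies it over a network whose delay varies. We determine how fast this can be done, allowing draft trees, pipelining and any lossless verification rule. Call a set of transmission slots a *causal chain* if each is answered by the time the next is used, and let $Z_T$ count the chains among the first $T$ slots. Suppose that the target's next-token distributions vary independently around the draft's, with mean KL divergence $I$. We show that on every in-order delay trace the optimal expected output is $(\log Z_T)/I$ tokens, up to $O(\log\log D)$ tokens per round trip in the long run, where $D$ is the largest delay. The upper bound holds for protocols that know the whole trace in advance. One protocol that knows neither the delays nor $I$ attains it. When the ranks of accepted candidates are independent and identically distributed, the error falls to $O(1)$ tokens per round trip, and this is the exact worst-case order of the value of network foresight. In that model a delay-oblivious streaming rule is at least as fast as every draft-length controller, on every trace. Learning the acceptance law adds only $O(\log T)$ tokens to the error bound.

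## I. Introduction

Speculative decoding [2], [3] lets a small draft model propose text that a large target model checks without changing its output distribution. When the draft runs on an edge device and the target in the cloud, each check costs a round trip of uncertain duration. K. Sun et al. [1] treat this as a control problem. The edge drafts $k$ tokens, waits for the verdict, and adapts $k$ to the delay. They characterize the best $k$, study the use of network state, and learn $k$ with a bandit algorithm.

That analysis optimizes one parameter of one protocol. An edge device can also draft alternatives, keep sending while it waits, and use other exact verification rules. Three questions behind [1] therefore remain.

- *Q1: How many tokens can any lossless protocol produce on a given sequence of delays?*
- *Q2: How much does the best protocol gain from knowing the network?*
- *Q3: What is the cost of not knowing the acceptance statistics?*

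One quantity answers all three. Suppose the edge can send one draft token per slot, and has received $\varphi(t)$ answers by slot $t$. Put

$$Z_0=1,\qquad Z_t=Z_{t-1}+Z_{\varphi(t)}.$$

If $T$ slots span $\nu$ round trips of at most $D$ slots each, the optimal expected output is

$$L_T^*=\frac{\log Z_T}{I}+O\big(\nu\log\log(D+2)+\sqrt{\nu}\,\log(D+2)\big). \tag{1}$$

When all delays are of order $D$, the main term is of order $\nu\log D$. The contributions are as follows.

- *A converse for all protocols.* The upper bound in (1) covers branching, pipelining, joint verification and complete knowledge of future delays (Theorem 1).
- *A matching oblivious protocol.* Reservoir speculation is lossless for every target, has no tuning parameter, and attains (1) on all traces at once (Theorems 2 and 3).
- *The value of network information.* Under ranked acceptance, an oblivious best-first rule dominates every stop-and-wait protocol and is within a factor of two of every protocol. Foresight is worth $O(\nu)$ tokens, and on some traces $\Omega(\nu)$ (Theorem 5 and Proposition 1).
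- *Learning without exploration.* Unknown acceptance statistics add only the redundancy of a universal code to our bound (Theorem 4 and Corollary 1).

Section II discusses earlier work, and Section III sets up the model. Section IV proves (1). Section V gives the streaming algorithm and its sharper guarantees. Section VI evaluates the bounds on standard delay models, and Section VII concludes.

## II. Related Work

### A. Limits of Synchronous Speculation

Kobus and Gündüz [4] connect speculation to Tunstall codes and to channel simulation, where KL divergence is the cost of exact sampling [17]. Pankratov and Alistarh [5] and Pan [6] show that a tree of $B$ nodes yields order $\log B$ tokens. Pan also gives the first-order upper bound $(\log B)/I$ when every prefix has a fresh target distribution. We use that model, and the positional acceptance model of Sequoia [7]. These results concern separate rounds with a given budget. On a delayed link, rounds can overlap and their budgets are not known in advance.

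### B. Communication-Aware and Pipelined Drafting

Several systems overlap drafting with transmission or verification [9]–[11]. SpecRelay [12] keeps several trees in flight and lets the round-trip time determine their number. Lyu et al. [13] compare pipelined and co-located decoding, with the fraction of wasted drafts as a parameter. We know of no earlier matching bounds over all pipelined protocols, or for arbitrary delay traces.

### C. Delayed Search and Sampling

For constant delay, Fibonacci-type recursions like ours govern the delayed binary search of Ambainis, Bloch and Schweizer [14]. Expanding the most probable unresolved branch is the disjoint eager execution of Uht and Sindagi [15]. Our verifier adapts the backward pass of block verification [8], and our replacement step is weighted reservoir sampling [16]. The new step is to sample a uniformly random causal chain online and convert its entropy into exactly distributed text.

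## III. System Model and Problem Formulation

Logarithms are natural. The vocabulary has $V\ge2$ tokens. A *node* is a finite string, and the root is the empty string $\varnothing$. The draft $Q$ and the target $P$ assign next-token distributions, or *rows*, $Q_v$ and $P_v$ to each node $v$. The draft is known and has full support. We write $Q(v)$ for the probability of a prefix, $Q(z\mid u)$ for that of a continuation, and $X^n$ for the first $n$ tokens of $X$.

### A. Delay Traces and Causal Chains

A *trace* is a sequence of integer round-trip times $D_t\ge1$ such that $t+D_t$ is nondecreasing. Thus answers arrive in order. Write $s\prec t$ if $s+D_s\le t$. The slots preceding $t$ are $1,\dots,\varphi(t)$, where $\varphi$ is nondecreasing and $\varphi(t)<t$.

A *chain* is a set of slots, possibly empty, that is totally ordered by $\prec$. For $c>0$, let $Z_T(c)$ be the sum of $c^{|A|}$ over chains $A\subseteq[1,T]$. Splitting on whether $t\in A$ gives

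$$Z_0(c)=1,\qquad Z_t(c)=Z_{t-1}(c)+c\,Z_{\varphi(t)}(c). \tag{2}$$

Put $Z_T=Z_T(1)$ and $D=\max_{t\le T}D_t$. Let $\nu$ be the size of a longest chain in $[1,T]$, which is the number of successive round trips. For $c\le c'$,

$$Z_T(c)\le Z_T(c')\le (c'/c)^{\nu}Z_T(c). \tag{3}$$

For a set $J$ of slots, let $Z(J)$ count its chains and let $\nu(J)$ be the size of a longest one. Then $Z(J\cup J')\le Z(J)Z(J')$.

**Lemma 1 (Levels).** Set $a_1=1$, $a_{k+1}=a_k+D_{a_k}$ and $J_k=[a_k,a_{k+1})\cap[1,T]$. Exactly $\nu$ of these intervals are nonempty. No slot of $J_k$ precedes another slot of $J_k$, and each precedes all of $J_{k+2}$. Moreover,

$$\prod_k(1+|J_k|)^{1/2}\le Z_T\le\prod_k(1+|J_k|)\le(1+D)^\nu .$$

*Proof.* For $s\in J_k$, monotonicity gives $a_{k+1}\le s+D_s\le a_{k+2}$. This proves both order statements. A chain meets each $J_k$ at most once, and the $a_k$ form a chain. This gives the count $\nu$ and the upper bounds. Any choice of at most one slot from each odd level is a chain, and likewise for the even levels. Multiplying these two lower bounds on $Z_T$ finishes the proof. ∎

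### B. Protocols

**Definition 1.** A *protocol* has a shared random seed $U$, independent of $P$. In slot $t$ the edge idles or sends a node $v_t$, which is the root or a child of a node sent earlier. The cloud evaluates $P_{v_t}$. Let $\mathcal F_t$ be generated by $U$ and the rows evaluated in slots $1,\dots,t$. We require the following.

1. The edge's action in slot $t$ is $\mathcal F_{\varphi(t)}$-measurable.
2. After processing slot $t$, the cloud has irrevocably committed an $\mathcal F_t$-measurable text $X^{L_t}$. All its proper prefixes have been sent.

The protocol is *lossless* if $L_t\to\infty$ almost surely and, given $P$, the infinite text $X$ has law $P$. It is *oblivious* if its actions for slot $t$ depend on the trace only through $\varphi(1),\dots,\varphi(t)$, and do not depend on the horizon.

Let $L_T^*$ be the supremum of $\mathbb E L_T$ over lossless protocols designed with knowledge of $T$ and the entire trace. Message sizes are not restricted.

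A *stop-and-wait* protocol sends in rounds. Each round is an interval of slots that starts after the previous round is fully answered. Its length and nodes are chosen without using its own answers.

The protocol of [1] is the stop-and-wait case with one path per round. To match its costs, take slots of length $c_d+c_v$, the time to draft and verify a token. For one-way delay $d$, take $D=(2d+c_v)/(c_d+c_v)$, up to rounding. A round with $k$ drafts sends $k+1$ nodes and lasts $k+D$ slots, which is the round time in [1].

### C. Acceptance Models

A converse requires that the edge be uncertain about the target.

**Assumption 1 (Fresh rows).** The rows $P_v$ are independent. For every $v$, $\mathbb E P_v=Q_v$ and $\mathbb E\,\mathrm{KL}(P_v\|Q_v)=I>0$.

The draft may depend on the context in any way. The assumption says that it has absorbed whatever is predictable about the target. We obtain sharper results in the following special case.

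**Assumption 2 (Ranked acceptance).** Every $Q_v$ equals one distribution $r$. The $P_v$ are point masses at independent symbols of law $r$. Then $I$ is the entropy $h$ of $r$.

Here symbol $i$ can be read as "the verifier takes the edge's $i$-th candidate," as in [7]. The geometric model of [1] has acceptance rate $\alpha=r(1)$ and drafts only first candidates.

## IV. Theoretical Results

This section answers Q1. We prove the converse, construct a verifier with a prescribed acceptance probability, and use it to match the converse.

### A. A Converse for All Protocols

For $b\in(1,\infty]$, put

$$g_v(x)=\min\{P_v(x)/Q_v(x),\,b\},\qquad I_b=\inf_v\ \mathbb E\sum_xP_v(x)\log g_v(x).$$

Then $I_\infty=I$. A finite $b$ gives a bound that does not involve the vocabulary size.

**Theorem 1 (Converse).** Under Assumption 1, let $c=\min\{b,V\}-1$ and $\sigma=3+\log(1+c)$. On every trace, every lossless protocol satisfies

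$$I_b\,\mathbb E L_T\le\log Z_T(c)+2+2\sigma\sqrt{\mathbb E L_T}.$$

If all target rows are point masses, then $I_b\,\mathbb E L_T\le\log Z_T(c)$.

*Proof.* Let $\Gamma_v=\max_xg_v(x)$. Then $1\le\Gamma_v\le\min\{b,\sum_xP_v(x)/Q_v(x)\}$, so $\mathbb E\Gamma_v\le1+c$. Also $\mathbb E g_v(x)\le1$ for each $x$.

Let $G(v)$ be the product of the factors $g$ along the path to $v$. Let $M_t$ be the maximum of $G$ over the root and all children of nodes sent by slot $t$.

*Step 1: $\mathbb E M_t\le Z_t(c)$.* Idling or repeating a node leaves $M$ unchanged. If $v_t$ is new, then $G(v_t)\le M_{t-1}$, so

$$M_t=\max\{M_{t-1},G(v_t)\Gamma_{v_t}\}\le M_{t-1}+G(v_t)(\Gamma_{v_t}-1).$$

Condition on $\mathcal F_{\varphi(t)}$, which determines $v_1,\dots,v_t$. Rows not evaluated by slot $\varphi(t)$ are still independent and have their original laws. Let $u$ be the shortest prefix of $v_t$ not sent by that slot. Then $G(u)$ is determined and is at most $M_{\varphi(t)}$.

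The sent set is closed under prefixes, so all rows from $u$ through $v_t$ are unevaluated. Hence

$$\mathbb E\big[G(v_t)(\Gamma_{v_t}-1)\mid\mathcal F_{\varphi(t)}\big]\le c\,M_{\varphi(t)}.$$

Thus $\mathbb E M_t\le\mathbb E M_{t-1}+c\,\mathbb E M_{\varphi(t)}$, and the claim follows from (2).

Put $S_n=\log G(X^n)$. Since $G(X^{L_T})\le M_T$, Jensen's inequality gives

$$\mathbb E S_{L_T}\le\log Z_T(c). \tag{4}$$

*Step 2: from information to tokens.* The length $L_T$ need not be a stopping time for $X$, so we use a maximal inequality. By losslessness, given $X^n$ and the rows at its proper prefixes, the row at $X^n$ has its original law and $X_{n+1}$ is drawn from it. Under this conditioning, let $\iota=S_{n+1}-S_n$. Then $\mathbb E\iota\ge I_b$.

Concavity of $\log^2y$ on $y\ge e$ gives

$$\mathbb E[\iota^2;\iota\ge0]\le\mathbb E\log^2(e\Gamma_{X^n})\le(1+\log(1+c))^2 .$$

A token with $\iota<0$ has target probability $e^\iota$ times its draft probability. So for $0<\theta\le1/2$,

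$$\mathbb E[\iota^2e^{-\theta\iota};\iota<0]\le\sup_{y>0}y^2e^{-y/2}<3 .$$

The inequality $e^{-y}\le1-y+\frac12y^2\max\{1,e^{-y}\}$ now yields $\mathbb E e^{-\theta\iota}\le e^{-\theta\mu}$, where $\mu=I_b-\theta\sigma^2/2$.

Therefore $e^{\theta(\mu n-S_n)}$ is a nonnegative supermartingale. Ville's inequality gives $\Pr(\sup_n(\mu n-S_n)>y)\le e^{-\theta y}$, so the supremum has mean at most $1/\theta$. With (4),

$$\mu\,\mathbb E L_T\le\log Z_T(c)+1/\theta .$$

Taking $\theta=1/(2+\sigma\sqrt{\mathbb E L_T})$ proves the first bound.

*Step 3: point masses.* Let $\bar L_T\ge L_T$ be the length of the shortest prefix of $X$ not sent by slot $T$. Then (4) also holds for $\bar L_T$. The event that $v$ is a prefix of $X$ and is sent by slot $T$ does not depend on $P_v$. Summing over $v$ gives $\mathbb E S_{\bar L_T}\ge I_b\,\mathbb E\bar L_T$. Since $I_b\ge0$ here, the second bound follows. ∎

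### B. Verification with a Prescribed Acceptance Probability

Fix any target $P$, a base node $u$, a number $\pi\in(0,1)$ and an integer $m\ge1$. For a continuation $z$, put

$$w(z)=\pi\,P(z\mid u)/Q(z\mid u).$$

Call $z$ *open* if $|z|<m$ and $w\le1$ on every prefix of $z$, including $z$. Call it *terminal* if its parent is open and it is not. Every infinite continuation has exactly one terminal prefix. For open $z$, let $\rho(z)=P_{uz}\{x:zx\text{ is terminal}\}$.

A *trial* takes $m$ slots. The edge draws $m-1$ tokens from $Q$ after $u$, and sends $u$ and the $m-1$ resulting nodes. The cloud visits the open prefixes of this draft from longest to shortest. It stops at $z$ with probability

$$\frac{w(z)\rho(z)}{1-w(z)+w(z)\rho(z)},$$

where $0/0=0$. On stopping, it draws $x$ from $P_{uz}$ conditioned on $zx$ being terminal, and returns $zx$. If it never stops, the trial is rejected. The rule uses only evaluated rows.

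**Lemma 2 (Exact thinning).** A trial returns each terminal string $z$ with probability $\pi P(z\mid u)$. In particular it is accepted with probability exactly $\pi$, whatever $P$ and $u$ are.

*Proof.* Suppose the draft begins with the open string $z$. We claim that the cloud stops at $z$ or deeper with conditional probability $w(z)$.

By backward induction, it stops strictly deeper with probability

$$\sum_{x:\,zx\text{ open}}Q_{uz}(x)\,w(zx)=w(z)(1-\rho(z)).$$

It therefore stops at $z$ with probability $w(z)\rho(z)$, which proves the claim. A terminal $zx$ is then returned with probability $Q(z\mid u)\,w(z)\,P_{uz}(x)=\pi P(zx\mid u)$. ∎

A trial that is rarely accepted returns a long segment.

**Lemma 3 (Yield).** Let $\gamma=\log(1/\pi)$ and $m\ge\gamma^2$. Sample from $P$ after $u$ until the continuation $z$ is terminal. Put $\tau=|z|$ and $S=\log[P(z\mid u)/Q(z\mid u)]$.

(a) For every $\varepsilon>0$, $\ \mathbb E S+\varepsilon\,\mathbb E\tau\ge\gamma-1-1/\varepsilon$.

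(b) Suppose the target rows are independent and each has mean KL divergence at most $I$ from its draft row. Averaging also over the rows, $I\,\mathbb E\tau\ge\gamma-1-1/I$.

*Proof.* Let $p=\Pr(S\le\gamma)$. On this event $w(z)\le1$, so $\tau=m$. Hence $\mathbb E\tau\ge\gamma^2p$. Also $\mathbb E e^{-S}\le1$, so the negative part of $S$ has mean at most 1. Thus

$$\mathbb E S\ge\gamma-1-\gamma p .$$

For (a), if $\gamma\le1/\varepsilon$ then $\gamma p\le1/\varepsilon$. Otherwise $\gamma p\le\varepsilon\gamma^2p\le\varepsilon\,\mathbb E\tau$.

For (b), $\tau$ is a bounded stopping time for the tokens and rows along the path, so $\mathbb E S\le I\,\mathbb E\tau$. The claim is immediate if $I\,\mathbb E\tau\ge\gamma$. Otherwise $\gamma p\le\mathbb E\tau/\gamma<1/I$. ∎

### C. Reservoir Speculation

The edge cannot tell which trials will be answered promptly, so it runs trials back to back. The cloud holds a tentative text, which a later trial may replace.

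**Algorithm 1 (Reservoir speculation).** In phase $k=1,2,\dots$, let $C_0$ be the committed text and set $Y_0=1$. For $j=1,2,\dots$:

1. Let $\psi(j)$ be the number of trials of this phase that are already fully answered.
2. Set $Y_j=Y_{j-1}+Y_{\psi(j)}$, $\ \pi_j=Y_{\psi(j)}/Y_j$, $\ \gamma_j=\log(1/\pi_j)$ and $m_j=\lceil\gamma_j^2\rceil$.
3. Use the next $m_j$ slots for a trial with base $C_{\psi(j)}$ and parameters $(\pi_j,m_j)$.
4. If the trial returns $z$, the cloud sets $C_j=C_{\psi(j)}z$. Otherwise it sets $C_j=C_{j-1}$.
5. Say that trial $i$ precedes trial $i'$ if $i\le\psi(i')$. If trials $1,\dots,j$ contain a chain of size $k$, the cloud commits $C_j$. The edge then idles until trial $j$ is answered and starts the next phase.

The edge knows $C_{\psi(j)}$ when it needs it, and all proper prefixes of that node have been sent. The schedule and the numbers $\pi_j,m_j$ are functions of past answer times alone. So Algorithm 1 is an oblivious protocol.

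**Lemma 4 (Grouping slots into trials).** Let $m=\lceil\log^2(1+D)\rceil$. Every trial begun by slot $T$ satisfies $Y_j\le(1+D)Y_{\psi(j)}$ and $m_j\le m$. If $A\subseteq[1,T]$ is an initial interval of the sending slots of a phase and contains $n$ complete trials, then

$$Z(A)\le(3m)^{\nu(A)}\,Y_n .$$

*Proof.* When trial $j$ starts, the last slot of any unanswered trial is fewer than $D$ slots old. So $j-\psi(j)\le D$, and

$$Y_j-Y_{\psi(j)}=\sum_{i=\psi(j)+1}^{j}Y_{\psi(i)}\le D\,Y_{\psi(j)}.$$

This proves the first two claims.

Now number the slots of $A$ from 1, and restrict $\prec$ and $\varphi$ to them. Let $\beta(t)$ count the trials contained in $[1,t]$. Let $N_\ell(t)$ count the chains in $[1,t]$ with at most $\ell$ slots. Then $N_0=1$ and

$$N_\ell(t)=1+\sum_{s\le t}N_{\ell-1}(\varphi(s)).$$

Fix $t$ and put $i=\beta(t)$. A slot $s$ in a trial $j<i$ has $\beta(\varphi(s))\le\psi(j+1)$. The other slots $s\le t$ lie in trial $i$ or $i+1$. There are at most $2m$ of them, and each has $\beta(\varphi(s))\le i$. Therefore

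$$\sum_{s\le t}Y_{\beta(\varphi(s))}\le m\sum_{j=2}^{i}Y_{\psi(j)}+2mY_i\le m(Y_i-1)+2mY_i\le3mY_i-1 .$$

Induction on $\ell$ gives $N_\ell(t)\le(3m)^\ell Y_{\beta(t)}$. Take $\ell=\nu(A)$. ∎

**Theorem 2 (Oblivious achievability).** Algorithm 1 is lossless for every target and every trace. With $m$ as in Lemma 4, put

$$\Delta=\log Z_T-\nu\,(2+\log 3m)-2\sqrt{2\nu}\,\log(1+D).$$

(a) For every fixed target and every $\varepsilon>0$,

$$\mathbb E\log\frac{P(X^{L_T})}{Q(X^{L_T})}+\varepsilon\,\mathbb E L_T\ge\Delta-\frac{\nu}{\varepsilon}.$$

(b) If the target rows are independent, possibly deterministic, and $\mathbb E\,\mathrm{KL}(P_v\|Q_v)\le I$ for all $v$, then $I\,\mathbb E L_T\ge\Delta-\nu/I$.

*Proof.* Fix the trace. This fixes the schedule of trials and commitments.

*Step 1: the law of $C_j$.* Condition on $P$ and on everything before the phase. By its recursion, $Y_j$ counts the chains among trials $1,\dots,j$. A fraction $\pi_j$ of them contain $j$.

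We claim that $C_j$ has the following law. Choose one of these chains uniformly. Starting from $C_0$, for each of its trials $i$ in order, sample from $P$ until the new segment is terminal for $(\pi_i,m_i)$.

By Lemma 2, trial $j$ is accepted with probability $\pi_j$ given all earlier trials. Acceptance is thus independent of $C_0,\dots,C_{j-1}$. On rejection, $C_j$ has the law of $C_{j-1}$. On acceptance, it has the law of $C_{\psi(j)}$ followed by a terminal segment sampled from $P$. These cases correspond to the chains without and with $j$, so the claim follows by induction.

The successive committed texts therefore have the joint law of a single sample of $P$ read at increasing randomized stopping times. Each phase chooses a nonempty chain, and so adds a token, with conditional probability at least $1/2$. Hence $L_t\to\infty$ and the protocol is lossless.

*Step 2: the yield of a phase.* Let $\Phi_j$ be the mean of $\sum_i(\gamma_i+1)$ over a uniform chain among trials $1,\dots,j$. Then $\Phi_0=0=\log Y_0$, and

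$$\Phi_j=(1-\pi_j)\Phi_{j-1}+\pi_j\Phi_{\psi(j)}+\pi_j(\gamma_j+1),$$

$$\log Y_j=(1-\pi_j)\log Y_{j-1}+\pi_j\log Y_{\psi(j)}+\pi_j\gamma_j-(1-\pi_j)\log(1-\pi_j).$$

Since $-(1-\pi)\log(1-\pi)\le\pi$, induction gives $\Phi_j\ge\log Y_j$.

Let $Y^{(k)}$ be the final count in phase $k$, whose chains have at most $k$ trials. Apply Lemma 3(a) to each segment in the description of Step 1. Phase $k$ then contributes at least $\log Y^{(k)}-k(2+1/\varepsilon)$ to the left side of (a).

In that description, the probability of reaching a base $u$ involves only rows at proper prefixes of $u$. Under (b), the rows at and below $u$ therefore keep their original laws. By Lemma 3(b), phase $k$ contributes at least $\log Y^{(k)}-k(2+1/I)$ to $I\,\mathbb E L_T$.

*Step 3: summing the phases.* Suppose $K$ phases are committed by slot $T$. Partition $[1,T]$ into sending intervals $A_1,\dots,A_{K+1}$ and the $K$ idle intervals between them. Some of these may be empty.

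Every slot of $A_k$ precedes every slot of $A_{k+1}$, and $\nu(A_k)\ge k$ for $k\le K$. Hence

$$\sum_{k\le K}k\le\sum_{k\le K+1}\nu(A_k)\le\nu,\qquad K\le\sqrt{2\nu}.$$

An idle interval has fewer than $D$ slots, none preceding another, so it has at most $D$ chains. The complete trials in $A_{K+1}$ contain no chain larger than $K$. Iterating $Y_j\le(1+D)Y_{\psi(j)}$ bounds their chain count by $(1+D)^K$.

Submultiplicativity of $Z$ and Lemma 4 now give

$$\log Z_T\le\sum_{k\le K}\log Y^{(k)}+\nu\log 3m+2K\log(1+D).$$

Summing Step 2 over $k\le K$ proves (a) and (b). ∎

### D. The Capacity Theorem

**Theorem 3 (Capacity).** Under Assumption 1, for every trace and every $T\ge1$, both $L_T^*$ and the expected output of Algorithm 1 equal

$$\frac{\log Z_T}{I}+O\big(\nu\log\log(D+2)+\sqrt\nu\,\log(D+2)\big).$$

The implied constant depends only on $I$ and $V$. For fixed $\delta>0$, both are $(1+o(1))(\log Z_T)/I$ as $D,\nu\to\infty$, uniformly over traces with $D^\delta\le D_t\le D$.

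*Proof.* The lower bound is Theorem 2(b).

For the upper bound, take $b=\infty$ in Theorem 1 and put $\Lambda=\log Z_T(V-1)$. Solving the quadratic inequality gives $I L_T^*\le\Lambda+O(1+\sqrt\Lambda)$. By (3) and Lemma 1,

$$\Lambda\le\log Z_T+\nu\log V\le\nu\log\big(V(1+D)\big).$$

This gives the stated error.

If all $D_t\ge D^\delta$, every level but the last has at least $D^\delta$ slots. Lemma 1 then gives $\log Z_T\ge\frac12(\nu-1)\delta\log D$, which dominates the error. ∎

To first order, the network enters only through $Z_T$ and the two models only through $I$.

**Remark 1 (Worst-case form).** Let $Q$ be uniform on two tokens and let $0<I\le\log2$. Consider all fixed targets whose rows are within KL divergence $I$ of $Q$. Theorem 2(b) applies to each of them. Choosing every row independently and uniformly from the two rows at divergence exactly $I$ satisfies Assumption 1. Hence (1) is also the best expected output that a protocol can guarantee over this class.

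## V. Online Streaming Algorithm

We now take the target rows to be point masses, as in greedy decoding or ranked acceptance. The target then determines the text $X$. In this case a simpler protocol commits tokens immediately and has no $\log\log D$ loss. It answers Q2 and Q3.

### A. The Algorithm and Its Guarantee

**Algorithm 2 (Streaming speculation).** The cloud always commits the shortest unsent prefix of $X$. In slot $t$ the edge knows $u=X^{L_{\varphi(t)}}$ and follows one of two rules.

- *Sampled rule.* Follow a fresh $Q$-random path from $u$ and send its first unsent node, which may be $u$.
- *Best-first rule.* Order all nodes by decreasing $Q(v)$, breaking ties by length and then lexicographically. Send the first unsent node that extends or equals $u$.

Both rules are oblivious. Neither estimates a delay or chooses a draft length.

**Theorem 4 (Guarantee for arbitrary text).** Let $X$ be any fixed or random text, independent of the seed. Let $\eta\ge0$ and $\kappa>0$ satisfy

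$$\eta+\mathbb E\big[-\log Q_v(X_{|v|+1})\mid X^{|v|}=v\big]\ge\kappa$$

at every possible prefix $v$. On every trace, the sampled rule satisfies

$$\mathbb E\big[-\log Q(X^{L_T})+\eta L_T\big]\ge\log Z_T(\kappa).$$

Under Assumption 2, both rules satisfy $h\,\mathbb E L_T\ge\log Z_T(h)$.

*Proof.* Put $\xi_t=-\log Q(X^{L_t})+\eta L_t$ and $y_t=\mathbb E\xi_t$. Call slot $t$ a *hit* if $v_t=X^{L_{t-1}}$. The committed text grows by one token at a hit and is otherwise unchanged.

A hit occurs exactly when the sampled path passes through $X^{L_{t-1}}$. By Jensen's inequality,

$$\Pr(\text{hit at }t)\ge\mathbb E\,\frac{Q(X^{L_{t-1}})}{Q(X^{L_{\varphi(t)}})}\ge e^{-(y_{t-1}-y_{\varphi(t)})}. \tag{5}$$

A hit at node $v$ is determined by the seed and $X^{|v|}$. Given such a hit, $\xi$ therefore increases by at least $\kappa$ in expectation. So $y_t-y_{t-1}\ge\kappa\,e^{-(y_{t-1}-y_{\varphi(t)})}$, and

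$$e^{y_t}\ge e^{y_{t-1}}(1+y_t-y_{t-1})\ge e^{y_{t-1}}+\kappa\,e^{y_{\varphi(t)}}.$$

Comparison with (2) proves the first claim.

Under Assumption 2, take $\eta=0$ and $\kappa=h$. Each hit adds exactly $h$ in expectation, so $y_T=h\,\mathbb E L_T$.

It remains to check the first inequality of (5) for the best-first rule. Condition on $u=X^{L_{\varphi(t)}}$. This determines all nodes sent so far, and the continuation of $X$ after $u$ is i.i.d. with law $r$. Thus $X^{L_{t-1}}$ equals each minimal unsent extension $v$ of $u$ with probability $p_v=Q(v)/Q(u)$. The rule hits with probability $\max_vp_v\ge\sum_vp_v^2$, as required. ∎

The choice $\kappa=\eta$ is always allowed. The first bound therefore holds for every individual text, with no statistical assumption.

### B. Value of Network State Information

**Theorem 5 (Oblivious streaming against foresight).** Under Assumption 2, let $B_T$ be the expected output of the best-first rule. For every trace and every $T$:

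(a) $\log Z_T(h)\le hB_T\le hL_T^*\le\log Z_T(V-1)$. Hence
$$L_T^*-B_T\le\frac{\nu}{h}\log\frac{V-1}{h}.$$

(b) $B_T$ is at least the expected output of every stop-and-wait protocol, including those that know the trace.

(c) $B_T\ge L_T^*/2$.

*Proof.* Part (a) follows from Theorems 1 and 4 and from (3), since $h\le\log V\le V-1$.

For the rest, let $F(n)$ be the sum of the $n$ largest values of $Q(v)$, including the root. We prove two bounds.

*Upper bound for an interval.* Consider any protocol, and let $\bar L_t$ be as in the proof of Theorem 1. Suppose the nodes sent in $n$ slots starting at $a$ are determined by $\mathcal F_{a-1}$. The rows at and below $u=X^{\bar L_{a-1}}$ are unevaluated, so a node $uz$ lies on $X$ with conditional probability $Q(z)$. These slots therefore increase $\bar L$ by at most $F(n)$ in conditional expectation.

*Lower bound for best-first.* We claim that

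$$B_{a+n-1}\ge B_{\varphi(a)}+F(n). \tag{6}$$

Let $u=X^{L_{\varphi(a)}}$, and consider the first $n$ nodes of its subtree in the best-first order. They form a tree rooted at $u$, and on average $F(n)$ of them lie on $X$.

Suppose one such node $v$ on $X$ is still unsent after slot $a+n-1$. In each of the $n$ slots, the prefix known to the edge extends $u$ and is a prefix of $v$. So the edge sends $n$ distinct nodes of the subtree that all come before $v$. This is impossible. Hence all these nodes on $X$ are sent, which proves (6).

Now take any intervals in $[1,T]$, each wholly preceding the next, with lengths $n_1,n_2,\dots$. Iterating (6) gives $B_T\ge\sum_iF(n_i)$.

The rounds of a stop-and-wait protocol, truncated at $T$, form such a family in every execution. Its expected output is at most $\mathbb E\sum_iF(n_i)$, which proves (b).

The upper bound also applies to each level of Lemma 1, so $L_T^*\le\sum_kF(|J_k|)$. The odd levels and the even levels each form a family of the above kind, which proves (c). ∎

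The order $\nu$ in part (a) cannot be improved by any oblivious protocol.

**Proposition 1 (Foresight has positive value).** Let $r=(0.6,0.4)$. For every oblivious lossless protocol and every $n$, some trace and horizon have $n\le\nu\le2n$ and $L_T^*-\mathbb E L_T\ge n/50$.

*Proof.* Concatenate $n$ independent segments. With equal probability, a segment is *short*, with delays $(3,2,1)$, or *long*, with delays $(3,4,3,2,1)$. Let $T$ be the last slot of segment $n$. Each segment is fully answered when the next begins, and its longest chain has one or two slots.

Measure progress by $\bar L$, and name nodes relative to the shortest unsent prefix at the start of the segment. Each segment is then a fresh instance. An oblivious protocol chooses its first three nodes without knowing the segment's type.

On a short segment, the set $\{\varnothing,1,2\}$ gains $F(3)=2$. Every other set gains at most $1+0.6+0.36=1.96$.

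On a long segment, only the first token is known in slots 4 and 5. Starting with $\{\varnothing,1,2\}$ gains at most $1+F(3)=3$. Starting with $\{\varnothing,1,11\}$ allows a gain of

$$1+0.6\,F(4)+0.4\,F(2)=1+0.6(2.36)+0.4(1.6)=3.056 .$$

Every choice thus loses at least $0.04$ on one of the two types, and exceeds the optimum on neither. The mean total loss is at least $0.02n$, and some trace attains at least the mean. ∎

**Remark 2.** The value of information defined in [1, Thm. 5] is identically zero. In that model the mean delay per round does not depend on the chosen draft lengths. The cost of a state-dependent rule is therefore a weighted average of the costs of constant rules at the mean delay, and cannot be lower than the best of them. Proposition 1 instead exploits the timing of answers to overlapping messages.

### C. Unknown Acceptance Statistics

**Corollary 1 (Cost of learning).** Let $X$ be i.i.d. with an unknown law $r$ of entropy $h>0$. Run the sampled rule with $Q_v(x)=(n_x(v)+1)/(|v|+V)$, where $n_x(v)$ counts the occurrences of $x$ in $v$. On every trace,

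$$h\,\mathbb E L_T\ge\log Z_T(h)-(V-1)\log(T+1).$$

*Proof.* Cross-entropy is at least entropy, so Theorem 4 applies with $\eta=0$ and $\kappa=h$.

This predictor gives equal mass to the at most $(n+1)^{V-1}$ count vectors of length $n$, and is uniform on the strings with given counts. Hence

$$-\log Q(v)\le-\log r(v)+(V-1)\log(|v|+1),$$

where $r(v)$ is the i.i.d. probability of $v$. Finally, $\mathbb E[-\log r(X^{L_T})]=h\,\mathbb E L_T$ as before, and $L_T\le T$. ∎

The learning term does not depend on the delays or on gaps between draft lengths.

## VI. Evaluation on Standard Delay Models

The results in this section are analytical. Let $\lambda_d(c)$ be the positive solution of $e^{\lambda(d-1)}(e^\lambda-1)=c$.

### A. Constant Delay

**Corollary 2.** Let $D_t\equiv D$. As $D\to\infty$, the optimal long-run latency in slots per token is

$$\frac{I\,D}{\log D+O(\log\log D)}\quad\text{under Assumption 1},$$

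$$\frac{h\,D}{\log D-\log\log D+O(1)}\quad\text{under Assumption 2}.$$

*Proof.* Write $\lambda=\lambda_D(c)$, and set $Z_t(c)=1$ for $1-D\le t\le0$. The sequence $e^{\lambda t}$ satisfies the same recursion as $Z_t(c)$, so

$$\lambda T\le\log Z_T(c)\le\lambda(T+D-1). \tag{7}$$

Also $\lambda e^{\lambda(D-1)}\le c\le\lambda e^{\lambda D}$. This gives $\lambda D=\log D-\log\log D+\log c+o(1)$. Apply Theorems 3 and 5(a) with $\nu=\lceil T/D\rceil$, and let $T\to\infty$. ∎

The best draft length in [1] has latency at least $(1-\alpha)D$, which is larger by a factor of order $\log D$.

The bounds are also informative at finite delay. For $r=(0.6,0.4)$ and $D=100$, Theorem 5(a) and (7) place both the optimum and the best-first rule between 19.8 and 21.8 slots per token. The best single-path stop-and-wait rule needs about 43.5.

### B. Modulated Delay

**Corollary 3.** Let nominal delays $d_t\le D$ be constant on each of $R$ intervals that partition $[1,T]$. Enforce in-order delivery by setting $t+D_t=\max_{s\le t}(s+d_s)$. Then

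$$\Big|\log Z_T(c)-\sum_{t\le T}\lambda_{d_t}(c)\Big|\le RD\log(1+c).$$

*Proof.* Delete the first $D$ slots of each interval, or the whole interval if it is shorter. This lowers $\log Z_T(c)$ by at most $RD\log(1+c)$.

Each remaining slot has its nominal delay and precedes all remaining slots of later intervals. The remaining chain sum therefore factors over the intervals. By (7), an interval of original length $n$ and delay $d$ contributes between $(n-D)\lambda_d(c)$ and $n\lambda_d(c)$ to its logarithm. Since $\lambda_d(c)\le\log(1+c)$, the claim follows. ∎

On a slowly switching Markov channel, throughput is thus governed by the time average of $\lambda_d\approx(\log d)/d$. The mean delay does not determine it. Both algorithms attain this average to first order at large delay, without observing the channel state.

## VII. Conclusion

The logarithm of the number of causal chains measures how much speculative decoding a delay trace can support. Dividing by the KL divergence between target and draft gives the optimal output, and a protocol with no knowledge of the network attains it to first order. Under ranked acceptance, continuous best-first drafting is at least as fast as any rule that adapts the length of stop-and-wait rounds.

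The results have limits. Delays must be in order and independent of the protocol's actions, and the cloud evaluates only drafted nodes. The converse needs fresh rows, although Theorems 2(a) and 4 do not. Theorem 3 is informative when round trips are long compared with a slot, and Algorithm 1 withholds tokens until a phase ends. For general sampling, we have not determined the true size of the second-order term in (1).

## References

[1] K. Sun, J. Li, X. Chen, J. He, and M. Guo, "Delay-adaptive speculation control for low-latency edge-cloud LLM inference," arXiv:2606.20591, 2026.

[2] Y. Leviathan, M. Kalman, and Y. Matias, "Fast inference from transformers via speculative decoding," in *Proc. ICML*, 2023.

[3] C. Chen et al., "Accelerating large language model decoding with speculative sampling," arXiv:2302.01318, 2023.

[4] S. Kobus and D. Gündüz, "Speculative sampling via exponential races," arXiv:2504.15475, 2025.

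[5] S. Pankratov and D. Alistarh, "Speculative decoding speed-of-light: Optimal lower bounds via branching random walks," arXiv:2512.11718, 2025.

[6] T. Pan, "The budget decides the drafter: Cross-entropy rates for speculative decoding," arXiv:2612.04869, 2026.

[7] Z. Chen et al., "Sequoia: Scalable, robust, and hardware-aware speculative decoding," in *Proc. NeurIPS*, 2024.

[8] Z. Sun et al., "Block verification accelerates speculative decoding," in *Proc. ICLR*, 2025.

[9] Y. Zhang, Z. Gao, S. Yue, J. Li, and R. Wang, "A pipelined collaborative speculative decoding framework for efficient edge-cloud LLM inference," arXiv:2603.19133, 2026.

[10] Y. Han et al., "PipeSD: An efficient cloud-edge collaborative pipeline inference framework with speculative decoding," arXiv:2605.13319, 2026.

[11] T. Kumar, T. Dao, and A. May, "Speculative speculative decoding," arXiv:2603.03251, 2026.

[12] J. Jain et al., "SpecRelay: Amortize or avoid the round trip in edge-cloud speculative decoding," arXiv:2611.18963, 2026.

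[13] Y. Lyu, B. Irukulapati, and J. P. Champati, "Speculation at a distance: Where edge-cloud speculative decoding actually pays off," arXiv:2606.25091, 2026.

[14] A. Ambainis, S. A. Bloch, and D. L. Schweizer, "Delayed binary search, or playing twenty questions with a procrastinator," *Algorithmica*, vol. 32, 2002.

[15] A. K. Uht and V. Sindagi, "Disjoint eager execution: An optimal form of speculative execution," in *Proc. MICRO-28*, 1995.

[16] M. T. Chao, "A general purpose unequal probability sampling plan," *Biometrika*, vol. 69, 1982.

[17] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan, "The communication complexity of correlation," *IEEE Trans. Inf. Theory*, vol. 56, 2010.
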